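# A NOTE ON THE TOPOLOGY OF COORDINATEWISE PRODUCTS OF TWO POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $W\neq\emptyset$ be the set of all vectors $z$ with $z_i=x_iy_i$, where $x$ ranges over a polytope $X$ in $\operatorname{int}\mathbb R^n_+$ and $y$ over a rectangle in $\mathbb R^n_+$ cut by $s$ two-sided linear constraints. Thieu showed that $W$ is a convex polytope when $X$ is a rectangle and $s=1$. We study what remains of this for an arbitrary polytope $X$. For $s=1$ the set $W$ is contractible, though not always star-shaped. For $s=2$ every simply connected finite complex is a homotopy retract of some $W$. With $s$ unrestricted, the homotopy types of the sets $W$ are exactly those of the simply connected finite complexes.*

**Key words.** Bilinear constraints, Hadamard product, hidden convexity, homotopy type.

## 1. INTRODUCTION

Consider the problem

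$$
(P)\qquad \text{Minimize } c^Tz\quad\text{subject to}\quad z\in S,\quad z=x\circ y,\quad x\in X,\quad y\in Y.
$$

Here $x\circ y=(x_1y_1,\dots,x_ny_n)$, the set $S$ is a polyhedron, $X\subset\operatorname{int}\mathbb R^n_+$ is a nonempty convex polytope, and

$$
Y=\{y\in\mathbb R^n:\ b\le y\le B,\ \ \alpha\le Dy\le\beta\}\neq\emptyset,\qquad 0\le b\le B. \tag{1}
$$

The matrix $D$ has $s$ rows, and we say that $Y$ has $s$ *side constraints*. The feasible vectors $z$ form the set $S\cap W$, where

$$
W=X\circ Y=\{x\circ y:\ x\in X,\ y\in Y\}.
$$

Thus $W$ carries all the nonlinearity of (P). Our results concern $W$ itself.

Extending work of Binh and Tu [3], Thieu [12] proved that $W$ is a convex polytope when $X$ is a rectangle and $s=1$, and he gave its inequalities. The elimination in his closing remark shows that $W$ is a polytope whenever one of the factors is a rectangle. If neither is, convexity can fail. One may still hope that $W$ is contractible. This is necessary for any homeomorphic change of variables to make $W$ convex, and for any continuous rule to recover $(x,y)$ from $z$.

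We show that, for arbitrary $X$, the single side constraint of [12] is exactly the limit of this property. With $s=1$ the set $W$ is always contractible (Theorem 1). With $s=2$ it can have any simply connected finite complex $K$ as a *homotopy retract*, meaning that there are maps $K\to W\to K$ whose composite is homotopic to the identity (Theorem 2). In particular, any finitely generated abelian group occurs as a direct summand of $H_p(W)$, for any $p\ge2$. Finally, $W$ is simply connected for every $s$. If $s$ is unrestricted, this is the only restriction on its finite homotopy type (Theorem 3).

The closest earlier work we know concerns products of two convex sets of complex numbers. Their simple connectivity and star-shapedness are studied in [9, 10], and [9] gives two triangles whose product is not star-shaped. Such sets are planar, so they have no higher homology. Work on bilinear constraints in optimization, such as [5], describes convex hulls, which do not record topology. The universality theorems of [1, 6] use equations $x_iy_i=1$, and so concern fibres of the product map. Here no condition is imposed on $z$, and we study the whole image of the convex set $X\times Y$.

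Two of our devices are borrowed. The symmetry used in Lemma 1 is familiar from the degree two case of the Jacobian conjecture (see [2]). Replacing finite fibres by simplices, as in Section 4, is a standard way to compute the topology of an image (see [7]).

Sections 2, 3 and 4 treat one, two and arbitrarily many side constraints.

## 2. ONE SIDE CONSTRAINT

A compact semialgebraic set can be triangulated so that finitely many given closed semialgebraic subsets become subcomplexes [4, Theorem 9.2.1]. It is also a retract of an open neighbourhood [8, Theorem A.7]. These facts apply to $W$, which is a polynomial image of a polytope.

**Lemma 1.** *For every $s$, the set $W$ is simply connected.*

*Proof.* Let $\mu:X\times Y\to W$ be the product map. The set $W$ is connected and triangulable, so it has a universal covering $\pi:\widetilde W\to W$. Since $X\times Y$ is convex, $\mu$ lifts to a map $\tilde\mu:X\times Y\to\widetilde W$.

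Suppose that $x\circ y=x'\circ y'=z$. Then

$$
\big((1-t)x+tx'\big)\circ\big((1-t)y+ty'\big)=z+t(1-t)\,(x\circ y'+x'\circ y-2z). \tag{2}
$$

So the segment from $(x,y)$ to $(x',y')$ is mapped to a loop that runs along a segment and back. This loop is null-homotopic, and hence $\tilde\mu(x,y)=\tilde\mu(x',y')$.

As $X\times Y$ is compact, $\mu$ is a quotient map. Therefore $\tilde\mu$ induces a continuous section of $\pi$. It follows that the trivial group $\pi_1(\widetilde W)$ maps onto $\pi_1(W)$. □

As in [12], we now treat the two sides of the constraint separately.

**Theorem 1.** *If $s=1$, then $W$ is contractible for every nonempty polytope $X\subset\operatorname{int}\mathbb R^n_+$.*

*Proof.* Write the side constraint as $\alpha\le d^Ty\le\beta$. Let $R=\{y: b\le y\le B\}$ and

$$
W^-=X\circ\{y\in R: d^Ty\le\beta\},\qquad W^+=X\circ\{y\in R: d^Ty\ge\alpha\}.
$$

Since $\alpha\le\beta$, their union is the convex set

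$$
X\circ R=\{z:\ b\circ x\le z\le B\circ x\ \text{ for some }x\in X\}.
$$

Their intersection is $W$. Indeed, let $z=x^0\circ y^0=x^1\circ y^1$, where $x^0,x^1\in X$, $y^0,y^1\in R$, $d^Ty^0\le\beta$ and $d^Ty^1\ge\alpha$. For $0\le t\le 1$ put $x^t=(1-t)x^0+tx^1$ and $y^t_i=z_i/x^t_i$. Each $y_i^t$ lies between $y_i^0$ and $y_i^1$, so $y^t\in R$. By continuity, $d^Ty^t\in[\alpha,\beta]$ for some $t$. Thus $z\in W$, and the opposite inclusion is clear.

Next, $W^-$ is star-shaped. Fix $x^*\in X$, and let $y^*_i=b_i$ if $d_i\ge0$ and $y_i^*=B_i$ otherwise. Take $x\in X$ and $y\in R$ with $d^Ty\le\beta$. For $0\le t\le1$ we have

$$
(1-t)\,x\circ y+t\,x^*\circ y^*=\big((1-t)x+tx^*\big)\circ y',\qquad
y_i'=\frac{(1-t)x_iy_i+tx_i^*y_i^*}{(1-t)x_i+tx_i^*}.
$$

Here $y_i'$ lies between $y_i$ and $y_i^*$. Hence $y'\in R$ and $d^Ty'\le d^Ty\le\beta$, as required. Replacing $d$ by $-d$ shows that $W^+$ is star-shaped too.

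Thus $W^-$, $W^+$ and their union are contractible. By the Mayer–Vietoris sequence, the reduced integral homology of $W$ vanishes. By Lemma 1 and the theorems of Hurewicz and Whitehead, $W$ is contractible. □

The conclusion cannot be strengthened to star-shapedness. Take

$$
X=\{(t,1,t):1\le t\le2\},\qquad Y=\{y\in[0,1]^2\times\{1\}: y_1+y_2=1\}.
$$

Then $W$ is the graph of $z_1=z_3(1-z_2)$ over $[0,1]\times[1,2]$. Along any segment in this graph, $z_2$ or $z_3$ is constant.

## 3. TWO SIDE CONSTRAINTS

The second side constraint enters through the following construction.

**Lemma 2.** *For every $N\ge3$ there are a finite set $J$ partitioned into $J_1,\dots,J_N$, a set*

$$
Y_0=\{y\in[0,1]^J: Dy=h\}
$$

*defined by two equations, and distinct vectors $y^1,\dots,y^N\in\{0,1\}^J$ such that:*

(a) *$y^k$ is the one and only point of $Y_0$ that vanishes on $J_k$;*

(b) *for all distinct $j,k,l$ there is $i\in J_j$ with $y^k_i=1$ and $y^l_i=0$.*

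*Proof.* Let $J_j$ consist of the symbol $j$ and all triples $(j,k,l)$ of distinct elements of $\{1,\dots,N\}$. We identify $\mathbb R^2$ with the space of affine functions of a variable $\tau$, and define the columns $d_i$ of $D$ as such functions.

For a triple $i=(j,k,l)$ put

$$
d_i(\tau)=(k-l)(4\tau-2k-2l+1).
$$

This function is positive at $k$, negative at $l$, and nonzero at every integer. Let $y_i^m=1$ if $m\ne j$ and $d_i(m)>0$, and let $y_i^m=0$ otherwise. This gives (b).

For a symbol $j$, let $y_j^m=1$ if $m\neq j$, and let $y_j^j=0$. The vectors $y^m$ are then distinct. Put $q_m=\sum y_i^md_i$, the sum being over all triples $i$. Set $d_j=q_j+M$, where the constant $M$ is so large that $d_j(m)>0$ for all $j,m\in\{1,\dots,N\}$. Then

$$
Dy^m=q_m+\sum_{j\ne m}(q_j+M)=\sum_{j=1}^Nq_j+(N-1)M=:h,
$$

which does not depend on $m$. So $y^m$ belongs to $Y_0$, and it vanishes on $J_m$.

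If $y\in Y_0$ also vanishes on $J_m$, evaluation at $\tau=m$ gives

$$
\sum_{i\notin J_m}d_i(m)\,(y_i^m-y_i)=0.
$$

Every term is nonnegative and every $d_i(m)$ is nonzero. Hence $y=y^m$. □

**Theorem 2.** *For every simply connected finite simplicial complex $K$ there are $n$, a polytope $X\subset\operatorname{int}\mathbb R_+^n$ and a set $Y$ of the form (1) with $s=2$, such that $K$ is a homotopy retract of $X\circ Y$.*

*Proof.* We may assume that $K$ has $N\ge3$ vertices. Realize $K$ as a subcomplex of the standard simplex $\Delta=\operatorname{conv}\{e_1,\dots,e_N\}$, and identify its simplices with nonempty subsets of $\{1,\dots,N\}$. Let $K^1$ and $\Delta^1$ be the 1-skeleta. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for a vector of ones.

*Step 1. The instances.* Take the objects of Lemma 2, and let $x^k\in\{0,1\}^J$ be the indicator vector of $J_k$. For $0\le\eta<1$ define $x_\eta^k$ and $y_\eta^k$ by replacing each pair $(x_i^k,y_i^k)$ as follows:

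$$
(1,0)\mapsto(1,\eta^2),\qquad(0,1)\mapsto(\eta^2,1),\qquad(0,0)\mapsto(\eta,\eta).
$$

The pair $(1,1)$ does not occur, so

$$
x^k_\eta\circ y_\eta^k=\eta^2\mathbf 1\quad\text{for all }k. \tag{3}
$$

For $\lambda\in\Delta$ write $x_\eta(\lambda)=\sum_k\lambda_kx_\eta^k$ and $y_\eta(\lambda)=\sum_k\lambda_ky_\eta^k$. Let $\kappa$ be the sum of the absolute values of the entries of $D$. The convex set

$$
Y_\eta=\{y\in[0,1]^J:\|Dy-h\|\le\kappa\eta\}
$$

contains every $y_\eta(\lambda)$. Introduce one more coordinate for each simplex $\sigma$ of $K$, with unit vector $e_\sigma$, and put

$$
\Pi=\operatorname{conv}\{(e_k,e_\sigma): k\in\sigma\in K\},\qquad
W_\eta=\{(x_\eta(\lambda)\circ y,\ u):(\lambda,u)\in\Pi,\ y\in Y_\eta\}.
$$

Up to a translation, $W_\eta$ is the coordinatewise product of

$$
X=\{(x_\eta(\lambda),u+\mathbf 1):(\lambda,u)\in\Pi\}\qquad\text{and}\qquad Y=Y_\eta\times\{\mathbf 1\}.
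$$

For $\eta>0$ these sets have the required form. We first study $W_0$.

*Step 2. A map $g:W_0\to K/K^1$.* Let $\lambda\in\Delta$ and $y\in Y_0$. If $x_0(\lambda)\circ y=0$, then Lemma 2(a) gives $y=y^k$ whenever $\lambda_k>0$. Hence $(\lambda,y)=(e_k,y^k)$ for some $k$. By compactness there is $\delta>0$ such that $\|x_0(\lambda)\circ y\|\le\delta$ implies

$$
\lambda_k\ge\tfrac23\quad\text{and}\quad\|y-y^k\|\le\tfrac13 \tag{4}
$$

for some $k$.

Let $V_k$ be the set of points of $W_0$ having a representation that satisfies (4) for the index $k$. The compact sets $V_k$ cover

$$
U=\{(z,u)\in W_0:\|z\|\le\delta\}.
$$

We claim that

$$
(z,u)\in\bigcap_{k\in I}V_k\ \text{ and }\ |I|\ge3\quad\Longrightarrow\quad z=0\ \text{ and }\ I\in K. \tag{5}
$$

For each $k\in I$ choose a representation $(\lambda^{(k)},y^{(k)})$ satisfying (4). Let $\theta$ be the largest of the numbers $\lambda_j^{(k)}$ with $k\in I$ and $j\neq k$, and fix $k,j$ attaining it. Choose $l\in I\setminus\{j,k\}$, and take $i\in J_j$ as in Lemma 2(b). Then

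$$
\tfrac23\theta\le\lambda_j^{(k)}y_i^{(k)}=z_i=\lambda_j^{(l)}y_i^{(l)}\le\tfrac13\theta .
$$

So $\theta=0$, that is, $\lambda^{(k)}=e_k$ for all $k\in I$. Now $z$ is supported in each of the disjoint sets $J_k$, $k\in I$, and therefore $z=0$. Moreover $(e_k,u)\in\Pi$ for all $k\in I$, so any $\sigma$ with $u_\sigma>0$ contains $I$. This proves (5).

For $\varepsilon>0$ define $\nu:U\to\Delta$ by taking $\nu_k(w)$ proportional to $\max\{0,\varepsilon-\operatorname{dist}(w,V_k)\}$. By (5) and compactness, we can fix $\varepsilon$ so small that $\nu$ takes its values in $K\cup\Delta^1$, and in $\Delta^1$ when $\|z\|=\delta$. Let

$$
p:K\cup\Delta^1\to(K\cup\Delta^1)/\Delta^1=K/K^1
$$

be the quotient map. Put $g=p\nu$ on $U$, and let $g$ send the rest of $W_0$ to the base point $p(\Delta^1)$. Then $g$ is continuous.

*Step 3. Maps into $W_\eta$.* For $\lambda\in\Delta$ let $m=\max_k\lambda_k$, and let $\rho(\lambda)\in\Delta$ have coordinates proportional to $\max\{0,\lambda_k-m/2\}$. The map $\rho$ is continuous and sends each face into itself. Also $\rho(\lambda)=e_k$ whenever $\lambda_k\ge2/3$.

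For $\lambda\in K$ put

$$
u(\lambda)=\frac2m\int_0^{m/2}e_{\{k\,:\,\lambda_k>\tau\}}\,d\tau .
$$

This depends continuously on $\lambda$. Each simplex occurring in the integral contains $\operatorname{supp}\rho(\lambda)$. Hence, for $\lambda'\in\Delta$,

$$
\operatorname{supp}\lambda'\subset\operatorname{supp}\rho(\lambda)\quad\Longrightarrow\quad(\lambda',u(\lambda))\in\Pi. \tag{6}
$$

Let $\widehat K$ be $K$ with a cone attached along $K^1$. We write the cone as $K^1\times[0,2]$, with $K^1\times\{0\}$ identified with $K^1$ and $K^1\times\{2\}$ collapsed. Writing $\bar\lambda=\rho(\lambda)$, we define a map $f_\eta:\widehat K\to W_\eta$ and an auxiliary map $\ell:\widehat K\to\Delta$ in three pieces.

(i) For $\lambda\in K$, set $f_\eta=(\eta^2\mathbf 1,u(\lambda))$ and $\ell=\bar\lambda$.

(ii) For $(\lambda,t)\in K^1\times[0,1]$, set

$$
f_\eta=\big((1-t)\eta^2\mathbf 1+t\,x_\eta(\bar\lambda)\circ y_\eta(\bar\lambda),\ u(\lambda)\big),\qquad
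\ell=(1-t)\bar\lambda+t\rho(\bar\lambda).
$$

(iii) For $(\lambda,t)\in K^1\times[1,2]$, let $(\lambda',u')=(2-t)(\bar\lambda,u(\lambda))+(t-1)(e_1,e_{\{1\}})$, and set

$$
f_\eta=\big(x_\eta(\lambda')\circ y_\eta(\lambda'),\ u'\big),\qquad\ell=\rho(\lambda').
$$

The pieces agree where they meet. By (3), (6) and the convexity of $\Pi$, the values of $f_\eta$ in (i) and (iii) lie in $W_\eta$. The same is true in (ii) if $\bar\lambda$ is a vertex.

Otherwise, in (ii), the support of $\bar\lambda$ is an edge $\{k,l\}$. Choose $\lambda'$ on this edge with $\lambda'_k\lambda_l'=t\bar\lambda_k\bar\lambda_l$, and let $\lambda''$ be its mirror image in the midpoint of the edge. By (2) and (3),

$$
f_\eta(\lambda,t)=\big(x_\eta(\lambda')\circ y_\eta(\lambda'),u(\lambda)\big)=\big(x_\eta(\lambda'')\circ y_\eta(\lambda''),u(\lambda)\big). \tag{7}
$$

This point lies in $W_\eta$ by (6).

*Step 4. The map $gf_0$ is a homotopy equivalence.* We check that, for $a\in\widehat K$,

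$$
f_0(a)\in U\ \text{ and }\ k\in\operatorname{supp}\ell(a)\quad\Longrightarrow\quad f_0(a)\in V_k. \tag{8}
$$

In (i), and in (ii) when $\bar\lambda$ is a vertex, use the representation $(e_k,y^k)$. In the remaining case of (ii), each representation in (7) satisfies (4) for some index. As they are mirror images, one index is $k$ and the other is $l$, while $\operatorname{supp}\ell(a)\subset\{k,l\}$. In (iii), the given representation satisfies (4) for some $k$, and then $\ell(a)=e_k$. This proves (8). It also shows that $\ell(a)\in\Delta^1$ whenever $a$ lies in the cone and $f_0(a)\in U$.

By (8), $\operatorname{supp}\ell(a)\subset\operatorname{supp}\nu(f_0(a))$ on $f_0^{-1}(U)$. On this set we may therefore define

$$
H_\tau(a)=p\big((1-\tau)\nu(f_0(a))+\tau\ell(a)\big),\qquad0\le\tau\le1.
$$

The value is the base point when $f_0(a)=(z,u)$ with $\|z\|=\delta$. So $H$ extends continuously to $\widehat K$ by the base point.

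We have $H_0=gf_0$, whereas $H_1$ equals $p\rho$ on $K$ and is constant on the cone. Since $\rho$ preserves faces, linear interpolation between $\rho$ and the identity deforms $H_1$ into the map $\widehat K\to K/K^1$ that collapses the cone. That map is a homotopy equivalence.

*Step 5. Passing to $\eta>0$.* Extend $g$ to an open neighbourhood $O$ of $W_0$ by means of a retraction. By compactness, $W_\eta\subset O$ for all small $\eta$. Also $f_\eta\to f_0$ uniformly, so for small $\eta$ the straight-line homotopy between these maps stays in $O$.

For such an $\eta>0$ the map $gf_\eta$ is a homotopy equivalence, and so $\widehat K$ is a homotopy retract of $W_\eta$. Finally, since $K$ is simply connected, the inclusion $K^1\to K$ extends over the cone. Hence $K$ is a retract of $\widehat K$. □

## 4. ARBITRARILY MANY SIDE CONSTRAINTS

Every polytope in $\mathbb R^n_+$ has the form (1) for some $s$. With this freedom we can prescribe the whole homotopy type of $W$. We first choose a convenient triangulated model.

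**Lemma 3.** *Every simply connected finite complex is homotopy equivalent to a finite simplicial complex $L$ whose 1-skeleton lies in a contractible subcomplex $L'$.*

*Proof.* Call such a complex $L$ *good*. If $L$ is good and $A\subset L$ is a nonempty connected subcomplex, then $L\cup\operatorname{cone}(A)$ is good. Indeed, let $\Theta$ be a spanning tree of $A$. The complex $L'\cup\operatorname{cone}(\Theta)$ contains all vertices and edges. It is contractible, because its two parts and their intersection $\Theta$ are contractible.

By [8, Proposition 4C.1], the given complex is homotopy equivalent to one built from a point by attaching finitely many cells of dimension at least two. By simplicial approximation, it suffices to treat the attachment of one cell to a good complex $L$ along a simplicial map $\varphi:\Sigma\to L$, where $\Sigma$ is a connected triangulated sphere.

We use the simplicial mapping cylinder from the proof of [8, Theorem 2C.5]. For each simplex $\tau$ of $\Sigma$, in order of increasing dimension, it adds a cone $C_\tau$ with a new apex over

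$$
\varphi(\tau)\cup\bigcup_{\emptyset\ne\tau'\subsetneq\tau}C_{\tau'}.
$$

This base is connected, since each $C_{\tau'}$ meets $\varphi(\tau)$. The result deformation retracts onto $L$ and contains the barycentric subdivision of $\Sigma$, whose inclusion is homotopic to $\varphi$. One more cone, over this sphere, attaches the required cell up to homotopy. All the cones have connected bases, so the new complex is good. □

**Theorem 3.** *A finite complex is homotopy equivalent to $X\circ Y$, for some $n$ and some nonempty polytopes $X\subset\operatorname{int}\mathbb R^n_+$ and $Y\subset\mathbb R^n_+$, if and only if it is simply connected. In that case $X$ and $Y$ can be chosen to be simplices with positive integer vertices.*

*Proof.* Necessity is Lemma 1. For sufficiency, take $L$ and $L'$ from Lemma 3, with vertices $1,\dots,N$.

*Step 1. Two simplices of polynomials.* Introduce variables $t_1,\dots,t_N$, and a variable $u_\sigma$ for each simplex $\sigma$ of $L$. For $\sigma\in L'$, let $M_\sigma$ be the set of all monomials of degree $|\sigma|-1$ in the variables $t_k$, $k\in\sigma$. For $\sigma\notin L'$, let $M_\sigma$ contain only the squarefree ones. Put

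$$
X=\operatorname{conv}\{t_1,\dots,t_N\},\qquad
Y=\operatorname{conv}\{u_\sigma m:\ \sigma\in L,\ m\in M_\sigma\},
$$

and let $W=\{xy:x\in X,\ y\in Y\}$.

All these polynomials have degree at most $N+1$. Evaluate them at all points with coordinates in $\{1,\dots,N+2\}$. This linear map is injective on polynomials of degree at most $N+1$, and it turns multiplication into the coordinatewise product. It takes $X$ and $Y$ to simplices with positive integer vertices. Hence it suffices to prove that $W\simeq L$.

*Step 2. The factorizations.* For $z\in W$ let $I(z)=\{x\in X:z\in xY\}$. Its elements are pairwise nonproportional linear factors of the nonzero polynomial $z$. The degree of $z$ in the variables $t_k$ is at most $N$, so $|I(z)|\le N$.

Call a nonempty set $I\subset X$ *admissible* if it is contained in some $I(z)$. Write $X_\sigma=\operatorname{conv}\{t_k:k\in\sigma\}$. We claim that $I$ is admissible exactly when one of the following holds:

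(A) $|I|=1$;

(B) $I\subset X_\sigma$ and $|I|\le|\sigma|$ for some $\sigma\in L'$;

(C) $I=\{t_k:k\in\sigma\}$ for some $\sigma\in L$.

Sets of type (A) are clearly admissible. In cases (B) and (C), list the elements of $I$, with repetitions if necessary, as $x^1,\dots,x^{|\sigma|}$. Let $z=u_\sigma x^1\cdots x^{|\sigma|}$. Then $z/x\in Y$ for every $x\in I$.

Conversely, let $I\subset I(z)$ and $|I|\ge2$. Write $z=\sum u_\sigma z_\sigma$, and fix $\sigma$ with $z_\sigma\ne0$. For each $x\in I$, the quotient $z_\sigma/x$ is a linear combination of $M_\sigma$, and every other element of $I$ divides it. Hence $I\subset X_\sigma$ and $|I|\le\deg z_\sigma=|\sigma|$. If $\sigma\in L'$, this is (B). If $I$ consists of vertices of $X$, it is of type (C).

There remains the case where $\sigma\notin L'$ and some $x'\in I$ has support $\tau$ with $|\tau|\ge2$. Take any other $x\in I$ and write $z_\sigma=xx'Q$. The polynomial $x'Q$ has degree at most one in each variable. So the same is true of $Q$, and $Q$ involves only the variables indexed by $\sigma\setminus\tau$.

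Since $Q$ is homogeneous of degree $|\sigma|-2$, it follows that $|\tau|=2$ and that $Q$ is a constant multiple of $\prod_{k\in\sigma\setminus\tau}t_k$. The polynomial $xQ$ also has degree at most one in each variable, so $x\in X_\tau$. Thus $I\subset X_\tau$. The only factors of $z_\sigma$ in $X_\tau$ are $x$ and $x'$, so $|I|=2$. As the edge $\tau$ belongs to $L'$, we are in case (B). This proves the claim.

*Step 3. A space of measures.* A probability measure on $X$ with at most $N$ atoms, and no other mass, is determined by its moments of degree at most $2N$. This is because polynomials of that degree interpolate arbitrary values at any $2N$ points. We identify such a measure with its vector of moments.

Let $\mathcal N$ be the set of probability measures with admissible support, and let

$$
T=\{(z,\omega)\in W\times\mathcal N:\ \operatorname{supp}\omega\subset I(z)\}.
$$

The set $T$ is a polynomial image of the compact semialgebraic set of all tuples $(x^i,y^i,\theta_i)_{i\le N}$ with $x^i\in X$, $y^i\in Y$, $x^1y^1=\dots=x^Ny^N$, $\theta_i\ge0$ and $\sum\theta_i=1$. So $T$ and its projection $\mathcal N$ are compact and semialgebraic.

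Both projections of $T$ have nonempty convex fibres. The fibre over $z$ is the set of probability measures on $I(z)$. The fibre over $\omega$ is $\bigcap_{x\in\operatorname{supp}\omega}xY$. In particular $T$ and $\mathcal N$ are connected, since $W$ is.

Smale's theorem [11], combined with Whitehead's theorem, says that a continuous surjection between compact connected triangulable spaces is a homotopy equivalence if all its fibres are contractible and locally contractible. Therefore $W\simeq T\simeq\mathcal N$.

*Step 4. The homotopy type of $\mathcal N$.* The measures with support of type (C) form a copy of $L$. Those with support of type (A) or (B) form a compact semialgebraic set $\mathcal E$. By Step 2,

$$
\mathcal N=\mathcal E\cup L,\qquad\mathcal E\cap L=L'.
$$

For $\omega\in\mathcal E$ with mean $\bar\omega$, move each atom $x$ to $(1-t)x+t\bar\omega$, where $0\le t\le1$. This does not increase the number of atoms, and it keeps the support in any face that contained it. The new moments are polynomials in $t$ and the old moments. We obtain a deformation retraction of $\mathcal E$ onto the Dirac measures, which form a copy of $X$. So $\mathcal E$ is contractible, and

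$$
W\simeq\mathcal N\simeq\mathcal N/\mathcal E=L/L'. \tag{9}
$$

Since $L'$ is contractible, $L/L'\simeq L$. □

**Remark.** Say that $W$ has a *continuous convex model* if there are a convex set $C$, of any dimension, and continuous maps $W\to C\to W$ whose composite is the identity. Such a model makes $W$ contractible. Conversely, if $W$ is contractible, its identity map extends simplex by simplex to a retraction $\operatorname{conv}W\to W$. So a continuous convex model always exists for $s\le1$, and need not exist for $s=2$.

Two questions are left open. We do not know whether $s=2$ suffices in Theorem 3, since Theorem 2 gives only a homotopy retract. Also, the polytopes $X$ in Theorem 2 have many constraints. We do not know whether contractibility can fail when each factor is a rectangle with two side constraints.

We close with a small example. Let

$$
X=\operatorname{conv}\{t_1,t_2,t_3\},\qquad Y=\operatorname{conv}\{t_2t_3,\ t_1t_3,\ t_1t_2\}.
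$$

The argument of Step 2 shows that the admissible sets are the single points, the pairs on an edge of $X$, and the set of all three vertices. For instance, a pair $x,x'$ on the edge $[t_1,t_2]$ is obtained from $z=xx't_3$. The derivation of (9) did not use the contractibility of $L'$. Applying it to a triangle $L$ and its boundary $L'$ gives $W\simeq S^2$.

Evaluating at the six permutations of $(1,2,4)$ and halving $Y$, we get the vertices

$$
\begin{aligned}
x^1&=(1,1,2,2,4,4),&\qquad y^1&=(4,4,2,2,1,1),\\
x^2&=(2,4,1,4,1,2),&y^2&=(2,1,4,1,4,2),\\
x^3&=(4,2,4,1,2,1),&y^3&=(1,2,1,4,2,4).
\end{aligned}
$$

Here $x^k\circ y^k=4\cdot\mathbf 1$ for all $k$. The six vectors $x^k\circ y^l-4\cdot\mathbf 1$ with $k\ne l$ have determinant $\pm39\cdot147^2\ne0$, so the evaluation is injective on $W$. Thus the coordinatewise product of these two triangles in $\operatorname{int}\mathbb R^6_+$ has the homotopy type of a 2-sphere.
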